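# The Exact Price of a Support Vector Budget in Online SVM Training

Claude

*Autonomous unpublished manuscript*

## Abstract

An online kernel SVM that keeps only $B$ support vectors cannot, in general, reach the optimal objective value. Wang, Crammer and Vucetic (2012) bounded the resulting gap by the accumulated error of budget maintenance, which is known only after training. We determine the smallest limiting gap that can be guaranteed in advance, exactly, for every budget $B$ and every regularization parameter $\lambda$. It is an explicit number $\Gamma(B,\lambda)<1/(\lambda(B+1))$. An algorithm that overwrites a random support vector attains it after $N$ rounds up to $O(\ln N/(\lambda N))$, with $O(B)$ time and space, even against an adversary who sees the model. Conversely, such an adversary can make every budgeted learner pay $\Gamma(B,\lambda)$ in every round, whether it removes, projects or merges support vectors. For $\lambda\ge1$ and large $B$, we also show that keeping the most recent examples costs a factor $\pi^2/8$, and that randomized learners gain a factor 2 when the data are fixed in advance.

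**Keywords:** SVM, online learning, kernel methods, support vector budget, minimax regret

## 1 Introduction

A kernel classifier trained on a long stream accumulates support vectors (SVs), and each one costs memory and prediction time. The usual remedy is to cap their number at a budget $B$. To choose $B$, one needs to know how much of the SVM objective the cap gives up.

Wang, Crammer and Vucetic (2012) studied this question for budgeted stochastic gradient descent (BSGD). Let $R_N$ be the gap between the average objective of the online models and that of the optimal SVM. Their Theorem 1 states that budgeted Pegasos satisfies

$$R_N\le\frac{(\lambda U+2)^2(\ln N+1)}{2\lambda N}+2U\bar E,\qquad U=\max\{2/\lambda,\,1/\sqrt\lambda\}.\tag{1.1}$$

Here $\bar E$ is the average norm of the gradient errors $E_t$ caused by budget maintenance, and $\|E_t\|\le1$ is assumed. The budget does not appear in (1.1). We show below that, for every maintenance strategy, the worst case of $2U\bar E$ is at least of order $1/(\lambda\sqrt B)$.

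This paper replaces $2U\bar E$ by the best possible constant. First, we define a number $\Gamma(B,\lambda)$ and give an algorithm whose limiting gap is at most $\Gamma$. Second, we prove a lower bound with the same $\Gamma$, for all $B\ge1$ and $\lambda>0$. Third, we find the sharp constants for two natural variants of the problem.

Section 2 reviews earlier work, Section 3 describes the algorithm, and Section 4 states the main results. Section 5 covers multi-class SVM, Section 6 compares maintenance strategies, and Section 7 concludes. The proofs are in the Appendix.

## 2 Related Work

### 2.1 Budgeted Online Algorithms

**Forgetron** (Dekel et al., 2008) removes the oldest SV and has a mistake bound. That paper also introduced an adversary who holds $B+1$ orthonormal vectors and presents one that the learner has not stored. Our lower bound uses this idea with correlated vectors.

**Randomized Budget Perceptron** (Cesa-Bianchi and Gentile, 2006) removes a uniformly random SV. We borrow this removal rule.

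**BOGD** (Zhao et al., 2012) is the closest earlier work. It removes an SV at random and reweights the others to avoid bias. Its stated guarantee for the unregularized loss is a gap of order $\|u\|/\sqrt B$ against a comparator $u$. With step size $1/(\lambda B)$, inequality (11) of that paper also yields a limiting expected gap of order $1/(\lambda B)$ for the regularized objective, against a fixed comparator. We therefore do not claim this order as new. Our contribution is the exact value.

**Later work** determines the worst-case unregularized regret up to constants (Li and Liao, 2022), and gives data-dependent regret and mistake bounds (Li and Liao, 2023; Liao et al., 2024). We know of no earlier result that gives the minimax gap for the SVM objective, or its leading constant.

### 2.2 Offline Sparse Approximation

Cotter et al. (2013) sparsify a trained SVM to a size that is optimal in order. Bădoiu and Clarkson (2008) find the exact worst-case size of core-sets for enclosing balls, with the regular simplex as the extremal example. Both results need access to the whole data set.

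## 3 BSGD with Random Replacement

### 3.1 Setting

Let $\Phi$ be the feature map of a kernel, with $\|\Phi(x)\|\le1$. In round $t$, a *budgeted learner* chooses a model $w_t$ that is a linear combination of at most $B$ vectors $\Phi(x)$. These SVs need not be training examples, so merging is allowed. The learner then receives $(x_t,y_t)$, with $y_t=\pm1$, and pays $P_t(w_t)$, where

$$P_t(w)=\tfrac\lambda2\|w\|^2+\ell_t(w),\qquad \ell_t(w)=\max\{0,\,1-y_t\langle w,\Phi(x_t)\rangle\}.$$

The gap to the optimal unbudgeted SVM is

$$R_N=\frac1N\sum_{t=1}^NP_t(w_t)-\min_u\frac1N\sum_{t=1}^NP_t(u).$$

An *adaptive adversary* chooses $(x_t,y_t)$ knowing the whole past, including $w_t$. For a deterministic learner, a guarantee against this adversary is the same as a guarantee for all sequences, as in (1.1).

Let $a_t=1$ if $\ell_t(w_t)>0$, and $a_t=0$ otherwise. We write

$$g_t=a_ty_t\Phi(x_t),\qquad G_t=\sum_{s\le t}g_s,\qquad M=\sum_{t\le N}a_t,\qquad n=B+1.$$

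### 3.2 The Constant $\Gamma$

Let $\gamma_B=1/(n+\sqrt{2n})$. For $0\le\gamma\le\gamma_B$, define

$$\theta(\gamma)=\sqrt{(1+\gamma)^2-(1-B\gamma)^2}=\sqrt{n\gamma\,(2-(B-1)\gamma)}.$$

This function is concave and increases from 0 to 1. Put

$$\Gamma(B,\lambda)=\min_{0\le\gamma\le\gamma_B}F(\gamma),\qquad F(\gamma)=1-\theta(\gamma)+\frac{\gamma(2+\gamma)}{2\lambda}.\tag{3.1}$$

The function $F$ is strictly convex and $F'(0+)=-\infty$, so its minimizer is unique and positive. Unless stated otherwise, $\gamma$ denotes this minimizer and $\theta=\theta(\gamma)$.

### 3.3 The Algorithm

Let $\epsilon=(1-B\gamma)/(1+\gamma)\in(0,1)$ and $\rho=2B\epsilon/(2B\epsilon+1)$. For $t\le B$, set $\eta_t=1/B$ and $\nu_t=B/t$. For $t>B$, set

$$\omega_t=\rho^{\,t-B},\quad \epsilon_t=\epsilon(1-\omega_t),\quad \delta_t=1-\frac{\omega_t}2,\quad \kappa_t=1-\frac{\delta_t}n,\quad W_t=B(1+\epsilon_t),$$

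$$\eta_t=\frac{\kappa_t}{W_t},\qquad \nu_t=1-\frac{\kappa_t}B+\frac{\epsilon_t}n.$$

**Algorithm 1: BSGD with random replacement**

Initialize the slots $s_1=\dots=s_B=0$. For $t=1,2,\dots$:

1. Let $p_t=s_1+\dots+s_B$ and $w_t=\theta^2\nu_tp_t/\lambda$.
2. Receive $(x_t,y_t)$ and form $g_t$.
3. If $t\le B$, let $i=t$. Otherwise draw $i$ uniformly from $\{1,\dots,B\}$.
4. Set $s_i\leftarrow\eta_tg_t$, even if $g_t=0$.

Each slot stores one example and one coefficient. A round takes at most $B$ kernel evaluations, and budget maintenance takes none. The schedule only smooths the start of training. Since $\theta^2\nu_t\eta_t\to\gamma$, in the limit every SV has coefficient $\pm\gamma/\lambda$.

## 4 Impact of the Budget on the SVM Objective

We begin with the guarantee for Algorithm 1.

**Theorem 1** *Let $B\ge1$ and $\lambda>0$. For every kernel with $\|\Phi(x)\|\le1$, every adaptive adversary and every $N$, Algorithm 1 satisfies*

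$$\mathbb E\,R_N\le\frac{9(\ln N+2)}{2\lambda N}+\Gamma(B,\lambda)\,\frac{\mathbb E\,M}{N}\le\frac{9(\ln N+2)}{2\lambda N}+\Gamma(B,\lambda).\tag{4.1}$$

*With probability at least $1-\alpha$, these bounds hold without expectations once $\frac{21}\lambda\sqrt{\ln(1/\alpha)/N}$ is added to them. There is also a deterministic choice of the slot in Line 3, using $G_t$ as side information, for which (4.1) holds without expectations on every sequence.*

The proof is in Appendix A. Next, we show that $\Gamma$ cannot be lowered. For $m\in[0,1]$, define a kernel on $\mathbb R^d$ by

$$k_m(x,x')=m+(1-m)\,\mathbf 1[x=x'].$$

**Theorem 2** *Let $B\ge1$, $\lambda>0$ and $m=\gamma/(1-(B-1)\gamma)$. For the kernel $k_m$ there are a fixed model $u$ and an adaptive adversary such that every budgeted learner, deterministic or randomized, has*

$$P_t(w_t)-P_t(u)\ge\Gamma(B,\lambda)\quad\text{in every round }t.$$

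The proof is in Appendix B. Together, the two theorems give

$$\lim_{N\to\infty}\ \sup_{\text{kernel}}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E\,R_N=\Gamma(B,\lambda),\tag{4.2}$$

and the value is the same if only deterministic learners are allowed. The next result describes its size.

**Proposition 1** *If $\lambda\ge1/\sqrt n$, then*

$$\Gamma(B,\lambda)=\frac1{2\lambda}\left(\frac{1+\sqrt{2n}}{n+\sqrt{2n}}\right)^2.$$

*For every $\lambda>0$, with $L=\lambda n$,*

$$\Gamma(B,\lambda)\le\frac2{1+L+\sqrt{1+L^2}}\le\Big(1+\sqrt{2/n}\Big)\,\Gamma(B,\lambda).$$

The proof is in Appendix C.

**Remarks on Theorems 1 and 2**

- Bound (4.1) needs no assumption on the gradient errors. Its first term is smaller than that of (1.1) for all $N\ge2$, and $\Gamma<\min\{1,1/(\lambda n)\}$.
- In the worst case, projection and merging gain nothing over random removal, not even a constant factor.
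- The value (4.2) is a worst case over kernels and streams. For a particular kernel or a benign stream, merging may do better, and $2U\bar E$ may be smaller than $\Gamma$.
- The deterministic variant keeps a model with $B$ SVs, but it stores past examples to represent $G_t$. If restarted every $K$ rounds, it stores at most $K$ examples, and its limiting gap is at most $\Gamma+9(\ln K+2)/(2\lambda K)$.

## 5 Multi-Class SVM

The proof of Theorem 1 uses only three facts about the loss:

$$\|g_t\|^2\le a_t,\qquad \ell_t(w_t)=a_t-\langle w_t,g_t\rangle,\qquad \ell_t(u)\ge\max\{0,\,a_t-\langle u,g_t\rangle\}\ \text{ for all }u.\tag{5.1}$$

Consider the multi-class hinge loss of Crammer and Singer (2001), with $\|\Phi(x)\|^2\le1/2$ as in Wang et al. (2012). When the loss is positive, let $g_t$ have the column $\Phi(x_t)$ for the true class, the column $-\Phi(x_t)$ for the highest-scoring wrong class, and zero columns elsewhere. Otherwise let $g_t=0$. Then (5.1) holds, so Theorem 1 holds unchanged for any number of classes.

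## 6 Other Budget Maintenance Strategies

### 6.1 Minimizing Weight Degradation

Bound (1.1) suggests making $\bar E$ small. Its gradient errors are defined by

$$\lambda t\,w_{t+1}=\lambda(t-1)w_t+g_t-E_t.\tag{6.1}$$

**Proposition 2** *For the kernel $k_0$, an adaptive adversary forces every maintenance strategy to have*

$$2U\bar E\ge\frac{4(1-B/N)}{\lambda\sqrt{2B+1}}.$$

The proof is in Appendix C. Thus no strategy can recover Theorem 1 from (1.1). For example, with $B=100$ and $\lambda=0.1$, the worst-case limit of (1.1) exceeds $2.8$, while $\Gamma<0.088$.

### 6.2 Keeping the Most Recent Examples

A *window learner* chooses $w_t$ in the span of the last $B$ examples. Its performance is governed by a problem of Halász on polynomials. Write $\|\chi\|_\infty$ for the maximum modulus of $\chi$ on the unit circle. Lachance, Saff and Varga (1979) proved that

$$\min\{\|\chi\|_\infty:\ \deg\chi\le B,\ \chi(0)=1,\ \chi(1)=0\}=\Lambda_B:=\Big(\cos\frac\pi{2(B+1)}\Big)^{-(B+1)}.\tag{6.2}$$

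Note that $\Lambda_B^2=1+\pi^2/(4B)+O(B^{-2})$. By averaging with the conjugate polynomial, we may take a minimizer $\sum_j\chi_jz^j$ with real coefficients.

**Theorem 3** *Let $w_t=0$ for $t\le B$, and $w_t=-\frac1\lambda\sum_{j=1}^B\chi_jg_{t-j}$ afterwards. For every $\lambda>0$ and every sequence,*

$$R_N\le\frac{\Lambda_B^2-1}{2\lambda}+\frac B{2\lambda N}.$$

*Conversely, for $\lambda\ge1$ there are a kernel and a fixed sequence on which every window learner has $R_N\ge\frac{\pi^2}{8\lambda B}\big(1-O(B^{-1/2})\big)$ for all $N$.*

The proof is in Appendix D. This learner is deterministic and uses $O(B)$ time and space. For fixed $\lambda$ and large $B$, its limiting gap is within 24% of $\Gamma$.

### 6.3 Slow Replacement on Fixed Sequences

If the sequence is fixed in advance, it cannot depend on which examples a randomized learner has stored. This lowers the price of the budget.

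**Theorem 4** *Let $\lambda\ge1$. For each $N$ there is a randomized budgeted learner, using $O(B)$ time and space, such that on every fixed sequence*

$$\mathbb E\,R_N\le\frac1{2\lambda(\sqrt B+1)^2}+\frac3{\lambda\sqrt N}.$$

*Conversely, there is a kernel for which every budgeted learner has $\mathbb E\,R_N\ge1/(2\lambda(\sqrt B+1)^2)$ on some fixed sequence.*

The proof is in Appendix E. Table 1 collects the three values.

| Learner | Data | Optimal limiting gap as $B\to\infty$ |
|---|---|---|
| randomized | fixed in advance | $\sim 1/(2\lambda B)$ |
| randomized or deterministic | adaptive | $\sim 1/(\lambda B)$ |
| window | either | $\sim \pi^2/(8\lambda B)$ |

Table 1. The price of a budget for $\lambda\ge1$.

## 7 Conclusion

The worst-case price of a budget of $B$ SVs is exactly $\Gamma(B,\lambda)$, and random replacement with suitable coefficients attains it. Two questions remain open. One is the exact value for deterministic learners whose entire memory holds only $B$ examples, which lies between $\Gamma$ and $(\Lambda_B^2-1)/(2\lambda)$. The other is the exact value for randomized learners on fixed sequences when $\lambda<1$.

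## Appendix

### A. Proof of Theorem 1

We first reduce the gap of any learner to a quadratic expression. Let $v_t=\lambda w_t$ and $\vartheta\in[0,1]$. By (5.1), $\ell_t(u)\ge\vartheta(a_t-\langle u,g_t\rangle)$, so every $u$ satisfies

$$\sum_tP_t(u)\ge\frac{\lambda N}2\|u\|^2+\vartheta M-\vartheta\langle u,G_N\rangle\ge\vartheta M-\frac{\vartheta^2\|G_N\|^2}{2\lambda N}.$$

Also, $P_t(w_t)=a_t+(\|v_t\|^2-2\langle v_t,g_t\rangle)/(2\lambda)$. Hence

$$NR_N\le(1-\vartheta)M+\frac1{2\lambda}\left[\sum_t\big(\|v_t\|^2-2\langle v_t,g_t\rangle\big)+\frac{\vartheta^2\|G_N\|^2}N\right].\tag{A.1}$$

**Parameters.** Let $W=B(1+\epsilon)$, $W_B=B$ and $\tau_t=t-W_t$. Since $B\epsilon(1-\rho)=\rho/2$, for $t>B$ we have

$$W_t-W_{t-1}=1-\delta_t,\qquad \tau_t=\tau_{t-1}+\delta_t\ge\frac{t-B}2,\qquad B\le W_t\le W\le2B.$$

As $\eta_t\le1/B$, every slot has norm at most $1/B$, and $\|p_t\|\le1$.

Let $\nu=(B+\epsilon)/n=1/(1+\gamma)$. The definitions of $\theta$ and $\epsilon$ give $\theta^2\nu^2=1-\epsilon^2$. For $t>B$ we have $B/n\le\kappa_t\le1$, so $0\le\nu_t\le\nu$. Moreover, $(1-\omega_t)^2\le\delta_t$. Therefore

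$$\theta^2\nu_t^2\le1-\epsilon^2\le1-\epsilon_t^2/\delta_t.\tag{A.2}$$

Finally, let $c=\frac1{n^2}\big(\frac{2B}{1+\epsilon}+1\big)$. Then

$$\theta^2c=\frac{(1-\epsilon)(2B+1+\epsilon)}{(B+\epsilon)^2}=\frac1{\nu^2}-1=\gamma(2+\gamma).\tag{A.3}$$

**Potential.** Let $\Psi_0=0$ and $\Psi_t=\|G_t\|^2/t$ for $1\le t\le B$. For $t\ge B$, let

$$H_t=G_t-W_tp_{t+1},\qquad \Psi_t=W_t\|p_{t+1}\|^2+\frac{\|H_t\|^2}{\tau_t}.$$

We read $0/0$ as 0. The two definitions agree at $t=B$, where $p_{B+1}=G_B/B$ and $H_B=0$. The inequality

$$\frac{\|f+h\|^2}{\sigma+\sigma'}\le\frac{\|f\|^2}\sigma+\frac{\|h\|^2}{\sigma'}\qquad(\sigma,\sigma'>0)\tag{A.4}$$

shows that $\Psi_t\ge\|G_t\|^2/t$.

For $t>B$, let $r_t$ be the content of the overwritten slot. Let $\mathbb E_t$ denote the average over the $B$ choices of slot in round $t$, with the past and $g_t$ held fixed. Put

$$Y_t=\Psi_t-W_t\|r_t\|^2,\qquad Z_t=Y_t-\mathbb E_tY_t.$$

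**Lemma 1** *Let $A_t=\theta^2\nu_t^2\|p_t\|^2-2\nu_t\langle p_t,g_t\rangle$. For every sequence, and however the slots are chosen after round $B$,*

$$\sum_{t=1}^NA_t+\frac{\|G_N\|^2}N\le cM+9(\ln N+2)+\sum_{B<t\le N}Z_t.$$

**Proof of Lemma 1.** For $t\le B$ we have $\nu_tp_t=G_{t-1}/t$, the forward predictor of Azoury and Warmuth (2001). Since $\theta\le1$, for $2\le t\le B$,

$$A_t+\Psi_t-\Psi_{t-1}\le\|G_{t-1}\|^2\Big(\frac1{t^2}+\frac1t-\frac1{t-1}\Big)+\frac{\|g_t\|^2}t\le\frac1t.\tag{A.5}$$

The bound $1/t$ also holds for $t=1$.

Now let $t>B$, and write $p=p_t$ and $g=g_t$. We have $p_{t+1}=p-r_t+\eta_tg$ and $\mathbb E_tr_t=p/B$. Thus

$$\mathbb E_t\|p_{t+1}\|^2=\Big(1-\frac2B\Big)\|p\|^2+2\eta_t\Big(1-\frac1B\Big)\langle p,g\rangle+\eta_t^2\|g\|^2+\mathbb E_t\|r_t\|^2.$$

Using $W_t/B=1+\epsilon_t$ and $W_t\eta_t=\kappa_t$, we get

$$\begin{aligned}W_t\mathbb E_t\|p_{t+1}\|^2-W_{t-1}\|p\|^2={}&-(1+\delta_t+2\epsilon_t)\|p\|^2+2\kappa_t\Big(1-\frac1B\Big)\langle p,g\rangle\\&+W_t\eta_t^2\|g\|^2+W_t\mathbb E_t\|r_t\|^2.\end{aligned}\tag{A.6}$$

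For the second part of the potential,

$$H_t-H_{t-1}=\frac{\delta_t}ng-(1-\delta_t)p+W_tr_t.\tag{A.7}$$

Under $\mathbb E_t$, this increment has mean $h=(\delta_t/n)g+(\delta_t+\epsilon_t)p$ and variance at most $W_t^2/B^2\le4$. By (A.4), or directly when $t=B+1$,

$$\begin{aligned}\frac{\mathbb E_t\|H_t\|^2}{\tau_t}-\frac{\|H_{t-1}\|^2}{\tau_{t-1}}&\le\frac{\|h\|^2}{\delta_t}+\frac4{\tau_t}\\&\le\Big(\delta_t+2\epsilon_t+\frac{\epsilon_t^2}{\delta_t}\Big)\|p\|^2+2\,\frac{\delta_t+\epsilon_t}n\langle p,g\rangle+\frac{\|g\|^2}{n^2}+\frac8{t-B}.\end{aligned}\tag{A.8}$$

Add (A.6) and (A.8). The coefficient of $\langle p,g\rangle$ is exactly $2\nu_t$. The coefficient of $\|p\|^2$ is $-(1-\epsilon_t^2/\delta_t)$, which is at most $-\theta^2\nu_t^2$ by (A.2). By the definition of $Z_t$,

$$A_t+\Psi_t-\Psi_{t-1}\le\Big(W_t\eta_t^2+\frac1{n^2}\Big)\|g_t\|^2+W_t\|r_t\|^2+\frac8{t-B}+Z_t.\tag{A.9}$$

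Each stored vector is overwritten at most once, so

$$\sum_{B<t\le N}W_t\|r_t\|^2\le W\sum_{t\le N}\eta_t^2\|g_t\|^2\le2+W\sum_{B<t\le N}\eta_t^2\|g_t\|^2.$$

The total coefficient of $\|g_t\|^2$ for $t>B$ is therefore

$$c_t=\frac{\kappa_t^2}{W_t}+\frac{W\kappa_t^2}{W_t^2}+\frac1{n^2}.$$

As functions of $\omega_t\in[0,1]$, both $\kappa_t$ and $1/W_t$ are positive, increasing and convex. Hence $c_t$ is convex in $\omega_t$. It equals $c$ at $\omega_t=0$, and is at most $3/B+1/n^2\le3/B+c$ at $\omega_t=1$. So $c_t\le c+3\omega_t/B$. Since $\sum_{t>B}\omega_t=2B\epsilon\le2B$, we obtain

$$\sum_{B<t\le N}c_t\|g_t\|^2\le cM+6.$$

Now sum (A.5) and (A.9). The harmonic sums contribute at most $9(\ln N+1)$, and the constants contribute $2+6$. The lemma follows from $\Psi_N\ge\|G_N\|^2/N$. ∎

**Proof of Theorem 1.** Apply (A.1) with $\vartheta=\theta$ and $v_t=\theta^2\nu_tp_t$. The bracket equals $\theta^2$ times the left side of Lemma 1. By (A.3), $1-\theta+\theta^2c/(2\lambda)=\Gamma$. Thus

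$$NR_N\le\Gamma M+\frac{9(\ln N+2)}{2\lambda}+\frac{\theta^2}{2\lambda}\sum_{B<t\le N}Z_t.$$

In Algorithm 1 the slot is drawn after $g_t$ is determined. The $Z_t$ are therefore martingale differences, which proves (4.1). If instead the slot is chosen to minimize $Y_t$, as in the method of conditional expectations, then $Z_t\le0$. This proves the deterministic statement.

For the probability bound, (A.7) gives $\|H_t\|\le3(t-B)\le6\tau_t$. Changing the slot in round $t$ moves $p_{t+1}$ by at most $2/B$ and $H_t$ by at most 4. The three terms $W_t\|p_{t+1}\|^2$, $\|H_t\|^2/\tau_t$ and $W_t\|r_t\|^2$ then change by at most 8, 48 and 2. So, given the past and $g_t$, the variable $Z_t$ lies in an interval of length 58. By the Azuma–Hoeffding inequality,

$$\Pr\Big[\sum_tZ_t\ge s\Big]\le\exp\Big(-\frac{2s^2}{58^2N}\Big).$$

Take $s=42\sqrt{N\ln(1/\alpha)}$. ∎

### B. Proof of Theorem 2

**Lemma 2** *Use the kernel $k_m$. If $w$ has at most $B$ SVs, $x_t$ is not one of them, and $y_t=1$, then*

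$$P_t(w)\ge1-\frac{D(m)}{2\lambda},\qquad D(m)=\frac{Bm^2}{1+(B-1)m}.$$

**Proof of Lemma 2.** Write $w$ with distinct SVs and coefficients $\alpha_i$, and let $S=\sum_i\alpha_i$. Then $\langle w,\Phi(x_t)\rangle=mS$. By Cauchy–Schwarz,

$$\|w\|^2=mS^2+(1-m)\sum_i\alpha_i^2\ge\frac{1+(B-1)m}B\,S^2.$$

Use $\ell_t(w)\ge1-mS$ and minimize over $S$. ∎

**Proof of Theorem 2.** Let $\sigma=1-(B-1)\gamma$. Since $B\gamma<1$, we have $m=\gamma/\sigma\in(0,1)$. Also,

$$D(m)=B\gamma^2/\sigma,\qquad \theta^2=n\gamma(1+\sigma).$$

Fix $n=B+1$ distinct points. In each round, the adversary presents one that is not an SV of $w_t$, with label $+1$. Let $\mu$ be the mean of the $n$ feature vectors. Then, for every $t$,

$$\langle\mu,\Phi(x_t)\rangle=\|\mu\|^2=b,\qquad b:=\frac{1+Bm}n=\frac{1+\gamma}{n\sigma}.$$

Since $\theta'(\gamma)=n\sigma/\theta$, we have

$$F'(\gamma)=\frac{n\sigma}\theta\Big(\frac{\theta b}\lambda-1\Big).\tag{B.1}$$

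At the minimizer, $F'(\gamma)\le0$. Equality holds unless $\gamma=\gamma_B$, in which case $\theta=1$. Therefore $\theta b\le\lambda$ and $(1-\theta)(1-\theta b/\lambda)=0$.

Let $u=\theta\mu/\lambda$. Its hinge loss is $1-\theta b/\lambda=\theta(1-\theta b/\lambda)$, so $P_t(u)=\theta-\theta^2b/(2\lambda)$. Lemma 2 gives

$$P_t(w_t)-P_t(u)\ge1-\theta+\frac{\theta^2b-D(m)}{2\lambda}.$$

Finally, since $1+\gamma-B\gamma=\sigma$,

$$\theta^2b-D(m)=\frac\gamma\sigma\big[(1+\sigma)(1+\gamma)-B\gamma\big]=\gamma(2+\gamma).$$

The lower bound is thus $F(\gamma)=\Gamma$. ∎

### C. Proofs of Propositions 1 and 2

**Proof of Proposition 1.** Here $\gamma$ ranges over $[0,\gamma_B]$. Formula (B.1) holds at every positive $\gamma$. At $\gamma_B$ we have $\theta=1$ and

$$b=\frac{n+\sqrt{2n}+1}{n(\sqrt{2n}+2)}\le\frac1{\sqrt n}.$$

If $\lambda\ge1/\sqrt n$, then $F'(\gamma_B)\le0$. Convexity gives $\Gamma=F(\gamma_B)$, which is the stated expression.

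For the second claim, let $\beta=\sqrt{2/n}$ and $x=n\gamma\in[0,1/(1+\beta)]$. Then

$$\theta^2=2x-x^2+\beta^2x^2,\qquad F=1-\theta+\frac{x+x^2/(2n)}L.$$

Let $z=1-\sqrt{1-\theta^2}$. The number $(1-z)^2=(1-x-\beta x)(1-x+\beta x)$ lies between $(1-x-\beta x)^2$ and $(1-x)^2$. Hence $x\le z\le(1+\beta)x$. It also follows that $2z=\theta^2+z^2\ge2x+2x^2/n$. Consequently,

$$F\le1-\theta+z/L\le(1+\beta)F.$$

As $\gamma$ varies, the point $(\theta,1-z)$ traces the unit quarter circle. The minimum of the middle expression is therefore

$$1+\frac1L-\sqrt{1+\frac1{L^2}}=\frac2{1+L+\sqrt{1+L^2}}.\qquad∎$$

**Proof of Proposition 2.** The feature vectors of $k_0$ are orthonormal. Let $\|\cdot\|_1$ be the $\ell_1$ norm in this basis. In each round, present a new point that is not an SV, with label $+1$, so that $g_t=\Phi(x_t)$.

Summing (6.1) gives $\sum_tE_t=G_N-\lambda Nw_{N+1}$. This vector has $\ell_1$ norm at least $N-B$. By (6.1), each $E_t$ has at most $2B+1$ nonzero coordinates. Hence $\sum_t\|E_t\|\ge(N-B)/\sqrt{2B+1}$. Now use $U\ge2/\lambda$. ∎

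### D. Proof of Theorem 3

We treat the learner as a linear filter and bound its energy gain, as in $H^\infty$ filtering (Hassibi et al., 1996).

**Upper bound.** Let $\bar g=G_N/N$. With $\vartheta=1$, inequality (A.1) reads

$$2\lambda NR_N\le\sum_t\|g_t-v_t\|^2-\sum_t\|g_t-\bar g\|^2.$$

The rounds $t\le B$ contribute at most $B$ to the first sum. Since $\chi_0=1$ and $\chi(1)=0$, for $t>B$ we have

$$g_t-v_t=\sum_{j=0}^B\chi_j(g_{t-j}-\bar g).$$

Extend the sequence $g_t-\bar g$ by zero outside $1\le t\le N$. By Parseval's identity, the rounds $t>B$ contribute at most $\Lambda_B^2\sum_t\|g_t-\bar g\|^2$. The bound follows because $\sum_t\|g_t-\bar g\|^2\le N$.

**Lower bound.** Now let $\chi$ range over all real polynomials of degree at most $B$ with $\chi(0)=1$. Put

$$V=\inf_\chi\max\{\|\chi\|_\infty^2-1,\ \chi(1)^2\}.$$

The inner maximum equals the maximum of

$$J(\chi;\mu,m)=\int(|\chi|^2-1)\,d\mu+m\,\chi(1)^2$$

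over $m\in[0,1]$ and nonnegative measures $\mu$ of mass $1-m$ on the unit circle. These pairs form a convex, weak-∗ compact set. The function $J$ is continuous and convex in $\chi$, and continuous and affine in $(\mu,m)$. By the minimax theorem of Sion (1958), a single pair $(\mu,m)$ satisfies $J\ge V$ for all $\chi$.

Take distinct points $x_t$ with labels $+1$. Define unit feature vectors

$$\Phi(x_t)=(\zeta\mapsto\zeta^{-t},\ \sqrt m)\in L^2(\mu;\mathbb C)\oplus\mathbb R,$$

where this space is regarded as a real Hilbert space. For a window learner, each round has some $\chi$ with

$$\|\Phi(x_t)-\lambda w_t\|^2=\int|\chi|^2d\mu+m\chi(1)^2\ge V+1-m.$$

Hence $P_t(w_t)\ge1+(V-m)/(2\lambda)$. The mean $\bar\Phi$ of the $N$ feature vectors has $m\le\|\bar\Phi\|^2\le1$. For $\lambda\ge1$, the model $\bar\Phi/\lambda$ has average objective $1-\|\bar\Phi\|^2/(2\lambda)$. So $R_N\ge V/(2\lambda)$.

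It remains to show that $V\ge\pi^2/(4B)-O(B^{-3/2})$. We may assume $B\ge2$, and it suffices to consider $\chi$ for which $s=\chi(1)$ satisfies $|s|\le2/\sqrt B$.

Let $Q(z)=(3z^2+6z-1)/8$. Since $64|Q(e^{i\phi})|^2=64-12(1-\cos\phi)^2$, the maximum principle gives $|Q(z)|\le\max\{1,|z|^2\}$. If $s\ge0$, let $\psi=Q\circ\chi^*$, where $\chi^*$ attains (6.2) for degree $\lfloor B/2\rfloor$. Then $\psi(1)=-1/8$. If $s<0$, let $\psi=1$. In both cases,

$$\deg\psi\le B,\qquad \psi(0)=1,\qquad \|\psi\|_\infty\le1+O(1/B).$$

Some convex combination $(1-\alpha)\chi+\alpha\psi$ with $\alpha\le8|s|$ vanishes at 1. By (6.2) and $\|\chi\|_\infty\ge1$,

$$\Lambda_B\le\|\chi\|_\infty+\alpha(\|\psi\|_\infty-1)\le\|\chi\|_\infty+O(B^{-3/2}).$$

This gives the required bound on $V$. ∎

### E. Proof of Theorem 4

**Upper bound.** The learner is a variant of reservoir sampling (Vitter, 1985). Let $\eta=1/\sqrt N$ and $\beta=\sqrt B/(\sqrt B+1)$. Start with $B$ zero slots, and let $v_t=\lambda w_t$ be $\beta$ times their mean. After round $t$, overwrite each slot by $g_t$ independently with probability $\eta$.

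Since $\|w_t\|<1$, every example has positive loss, so $g_t=y_t\Phi(x_t)$ is not random. The slots are therefore independent. Their common mean satisfies $\mu_1=0$, $\|\mu_t\|\le1$ and $\mu_{t+1}=\mu_t+\eta(g_t-\mu_t)$. Using $\beta^2(1-1/B)=2\beta-1$, we get

$$\begin{aligned}\mathbb E\big[\|v_t\|^2-2\langle v_t,g_t\rangle\big]&\le\beta^2\|\mu_t\|^2+\frac{\beta^2}B(1-\|\mu_t\|^2)-2\beta\langle\mu_t,g_t\rangle\\&=\frac{\beta^2}B-\|\mu_t\|^2-2\beta\langle\mu_t,g_t-\mu_t\rangle.\end{aligned}$$

Summing the identity

$$\|\mu_{t+1}\|^2-\|\mu_t\|^2=2\eta\langle\mu_t,g_t-\mu_t\rangle+\eta^2\|g_t-\mu_t\|^2$$

gives $-2\sum_t\langle\mu_t,g_t-\mu_t\rangle\le4\eta N$. Summing the recursion gives $G_N=\sum_t\mu_t+\mu_{N+1}/\eta$. Both $G_N$ and $\sum_t\mu_t$ have norm at most $N$, so $\|G_N\|^2/N\le\sum_t\|\mu_t\|^2+2/\eta$. By (A.1) with $\vartheta=1$,

$$2\lambda\,\mathbb E\,R_N\le\frac{\beta^2}B+4\eta+\frac2{\eta N}=\frac1{(\sqrt B+1)^2}+\frac6{\sqrt N}.$$

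**Lower bound.** Use $k_m$ with $m=1/(\sqrt B+1)$. Draw the $x_t$ independently from a continuous distribution, with labels $+1$. Almost surely $x_t$ is not an SV of $w_t$, so Lemma 2 applies. As in Appendix D, the model $\bar\Phi/\lambda$ has average objective at most $1-m/(2\lambda)$. Thus, almost surely,

$$2\lambda R_N\ge m-D(m)=\frac{m(1-m)}{1+(B-1)m}=\frac1{(\sqrt B+1)^2}.$$

By averaging, some fixed sequence gives this bound in expectation over the learner's randomness. ∎
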